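# Bounded Degree Spanning Trees within One of Optimal: Lower Cost and Chernoff Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Minimum Bounded Degree Spanning Tree* problem, each vertex $v$ of a graph has an integer degree upper bound $B_v$, and we seek a cheapest spanning tree obeying these bounds. Singh and Lau showed how to find a tree of cost at most OPT with degrees at most $B_v+1$. We strengthen their theorem in two ways while keeping the violation at one. Let $\varepsilon=1/500$, and suppose that the natural linear program with the relaxed bounds $B_v+\varepsilon$ is feasible.

First, we find in polynomial time a tree with degrees at most $B_v+1$ whose cost is at most the value of this relaxed program. On a feasible instance, the cost is at most $(1-\varepsilon)\mathrm{OPT}+\varepsilon\,\mathrm{OPT}^+$, where $\mathrm{OPT}^+$ is the optimum for the bounds $B_v+1$.

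Second, we round any solution $x$ of the relaxed program, in expected polynomial time, to a random tree with marginals $x$ whose degrees never exceed $B_v+1$. Linear functions of this tree obey the Chernoff and Bernstein bounds up to a constant factor in the exponent. The best previous violation with such concentration was two, due to Bansal.

Our results concern upper bounds only. The main technique is a relaxation step that replaces three degree constraints by two equations.

## 1. INTRODUCTION

An instance of the *Minimum Bounded Degree Spanning Tree* (MBDST) problem consists of a connected undirected graph $G=(V,E)$ on $n\ge2$ vertices, rational edge costs $c$ of arbitrary sign, and an integer bound $B_v$ for each vertex $v$. Parallel edges are allowed. We want a spanning tree $T$ of minimum cost with degree $d_T(v)\le B_v$ at every $v$. The problem contains Hamiltonian Path, so a polynomial time algorithm must be allowed to violate the bounds unless P = NP.

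Let $P(G)$ be the convex hull of the spanning trees, and let $\delta(v)$ be the set of edges at $v$. For real bounds $b$, the natural relaxation is

$$\mathrm{LP}(b):\qquad \min\{\,c\cdot x \;:\; x\in P(G),\ \ x(\delta(v))\le b_v\ \ \forall v\in V\,\}.$$

We also write $\mathrm{LP}(b)$ for its optimal value. Settling a conjecture of Goemans [2006], Singh and Lau proved the following.

**THEOREM 1.1** ([Singh and Lau 2015]). *If $\mathrm{LP}(B)$ is feasible, one can find in polynomial time a spanning tree $T$ with $c(T)\le \mathrm{LP}(B)$ and $d_T(v)\le B_v+1$ for all $v$.*

The violation cannot be reduced, but one can ask whether the same violation buys more. Can the tree compete in cost with solutions that themselves exceed the bounds? Can it preserve many linear functions of $x$, rather than one? For the second question, Bansal [2019] obtained a random tree with the correct marginals and with concentration for every linear function, at the price of degrees $B_v+2$. We answer both questions with degrees $B_v+1$. Throughout the paper,

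$$\varepsilon=1/500,\qquad \beta=3\cdot10^5 .$$

**THEOREM 1.2.** *There is a deterministic polynomial time algorithm which, whenever $\mathrm{LP}(B+\varepsilon)$ is feasible, returns a spanning tree $T$ with $d_T(v)\le B_v+1$ for all $v$ and $c(T)\le \mathrm{LP}(B+\varepsilon)$. In particular, if the instance is feasible, then*

$$c(T)\le(1-\varepsilon)\,\mathrm{OPT}+\varepsilon\,\mathrm{OPT}^+,$$

*where $\mathrm{OPT}$ and $\mathrm{OPT}^+$ are the optimal costs for the bounds $B_v$ and $B_v+1$.*

So the tree is strictly cheaper than OPT whenever any tree with degrees at most $B_v+1$ is. The theorem also lowers the upper bound on the additive integrality gap for minimizing the maximum degree from $2$ to $2-\varepsilon$. Section 6 shows that the theorem fails for every $\varepsilon>2/3$.

**THEOREM 1.3.** *Given a rational feasible solution $x$ of $\mathrm{LP}(B+\varepsilon)$, one can sample in expected polynomial time a spanning tree $T$ such that:*

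1. *$d_T(v)\le B_v+1$ for all $v$, with probability one.*
2. *$\Pr[e\in T]=x_e$ for every edge $e$.*
3. *For every $s\in\mathbb R^E$ with $\|s\|_\infty\le\ln(21|E|)$,*

$$\mathbb E\,\exp\Big(\frac1\beta\sum_{e\in T}s_e\Big)\le\prod_{e\in E}\big(1-x_e+x_e\exp(s_e)\big)^{1/\beta}.$$

The product without the power $1/\beta$ is the moment generating function of independent rounding. Thus (3) gives the Chernoff and Bernstein bounds with their exponents divided by $\beta$ (Corollary 4.3).

We derive two consequences in Section 5. One can impose any fixed number of budget constraints and meet them within any fixed factor above one, still with cost at most OPT and degrees at most $B_v+1$. One can also make the tree of Theorem 1.2 $O(\log n/\log\log n)$-thin with respect to the LP solution.

We have not optimized the constants. Our results do not cover the degree lower bounds that Singh and Lau also treat.

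### 1.1. Techniques

Iterative relaxation moves a fractional solution inside the subspace that preserves its tight constraints. To prove Theorem 1.1, it is enough that this subspace is nonzero. Bansal [2019] showed that concentration follows if its dimension is always a constant fraction of the number of fractional edges. We call this property *linear slack*.

The obstacle is visible in the token argument of Bansal et al. [2008], which Singh and Lau use. Every edge $e$ in the support gives $1-x_e$ tokens to each endpoint, and an equation costs two tokens. A tight vertex with $B_v+2$ edges in the support holds exactly two tokens, so nothing is left over. With the bound $B_v+\varepsilon$, it cannot even pay for its own equation. We call such vertices *critical*. Bansal avoids the difficulty by dropping their constraints, which is why his violation is two.

Our new step acts on a path $u_1,w,u_2$ of critical vertices in which $w$ has at most three fractional edges. It replaces their three constraints by two equations and one inequality that is not yet tight. The equations are tilted so that the three vertices gain tokens as the solution approaches the inequality. We keep this system until the inequality becomes tight or one of the vertices no longer needs a constraint. In either case, we can give *strictly more* than two tokens to every vertex that still needs a constraint. We then fix this surplus permanently by a weighted equation.

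Next we show that when no such path remains, the surplus outweighs the deficit of the remaining critical vertices. This uses the fact that a spanning tree has average degree below two, which Zenklusen [2012] exploited in a different count. The result is linear slack, even for the bounds $B_v+\varepsilon$.

The passage from linear slack to concentration follows the sub-isotropic rounding of Bansal [2019], which builds on Bansal and Garg [2017]. We include a version with exact rational steps inside the spanning tree polytope. The idea for that part is theirs.

### 1.2. Related Work

Fürer and Raghavachari [1994] obtained violation one without costs. Faster algorithms for that case were given recently by Bhattacharya et al. [2026a; 2026b]. With costs, Goemans [2006] obtained violation two. Singh and Lau [2015] reduced it to one by extending the iterative method of Jain [2001].

The method was later applied to degree bounded matroid bases [Király et al. 2012] and to matroid constraints at the vertices [Zenklusen 2012]. Replacing constraints, rather than only dropping them, appears in different forms in Bansal et al. [2013], Zenklusen [2012] and Linhares et al. [2020].

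Maximum entropy sampling [Asadpour et al. 2017] and swap rounding [Chekuri et al. 2010] give random spanning trees with Chernoff bounds, but their degree violation can grow with $n$. The closest result to Theorem 1.3 is Corollary 5.7 of Bansal [2019], which has violation two and starts from $\mathrm{LP}(B)$. Grandoni et al. [2014] gave approximation schemes for spanning trees with several budgets and no degree bounds.

Recent preprints [OpenAI 2026] construct $O(1)$-thin trees, and Blauth and Zenklusen [2026] study thinness on laminar families with no loss in cost. At a single vertex, thinness gives a multiplicative bound rather than an additive violation of one.

### 1.3. Organization

Section 2 describes the faces of the spanning tree polyhedron. Section 3 presents the relaxation step, establishes linear slack, and proves Theorem 1.2. Section 4 proves Theorem 1.3. Section 5 treats budgets and thinness, and Section 6 lists open questions.

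## 2. SPANNING TREE POLYHEDRON

### 2.1. Linear Program

For $S\subseteq V$, let $E(S)$ be the set of edges inside $S$, and let $\delta(S)$ be the set of edges leaving $S$. By Edmonds [1971],

$$P(G)=\{x\ge0:\ x(E)=n-1,\ \ x(E(S))\le|S|-1\ \text{ for all }\emptyset\ne S\subseteq V\}.$$

For $x\in P(G)$, let $\mathrm{Face}(x)$ be the smallest face containing $x$. Its *directions* form the linear space parallel to it. Let $E^*=\{e:x_e>0\}$ be the support, and let $F=\{e:0<x_e<1\}$ be the set of *fractional* edges.

One can separate over $P(G)$ in polynomial time [Cunningham 1984]. Hence one can also compute the directions of $\mathrm{Face}(x)$, optimize over this face, and find the longest feasible step along a given direction [Grötschel et al. 1988].

### 2.2. Characterization of the Faces

A nonempty set $S$ is *tight* if $x(E(S))=|S|-1$. A *cluster* is the vertex set of a component of the graph $(V,\{e:x_e=1\})$. Clusters are tight, so every fractional edge joins two different clusters.

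Let $\mathcal L$ be a maximal laminar family of tight sets that contains all clusters. It contains $V$. We use the standard uncrossing lemma [Jain 2001; Goemans 2006; Singh and Lau 2015, Lemma 2.3]: for any maximal laminar family of tight sets, the incidence vectors of $E(S)\cap E^*$ over its members span those of all tight sets.

Call $S\in\mathcal L$ *large* if it is not contained in a cluster. The children of a large set $S$ partition it, and each child is a union of clusters. Let $r_S\ge2$ be the number of children, and let $D(S)$ be the set of support edges joining different children. Put

$$\Lambda=\sum_{S\text{ large}}(r_S-2).$$

**LEMMA 2.1.** *The sets $D(S)$ partition $F$. The directions of $\mathrm{Face}(x)$ are the vectors $\Delta$ supported on $F$ with $\Delta(D(S))=0$ for all large $S$. Moreover, $x(D(S))=r_S-1$ and*

$$\dim \mathrm{Face}(x)=\sum_{e\in F}(1-x_e)+\Lambda\ \ge\ |F|/2 .$$

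PROOF. A fractional edge belongs to $D(S)$ exactly when $S$ is the smallest member of $\mathcal L$ containing both its ends. Edges of value $0$ or $1$ keep that value throughout the face. By the uncrossing lemma, the directions are therefore the vectors supported on $F$ with $\Delta(E(S))=0$ for all $S\in\mathcal L$.

Subtracting the equations of the children from that of $S$ gives the stated description. The same subtraction gives $x(D(S))=r_S-1\ge1$, which forces $|D(S)|\ge2$. So the dimension is $\sum_S(|D(S)|-1)\ge|F|/2$. Finally, $|D(S)|-1=\sum_{e\in D(S)}(1-x_e)+(r_S-2)$. □

Each edge $e\in E^*$ places $1-x_e$ *tokens* on each of its ends. Thus a vertex $v$ holds

$$y(v)=d_{E^*}(v)-x(\delta(v))$$

tokens, and Lemma 2.1 reads

$$\dim\mathrm{Face}(x)=\tfrac12\sum_{v\in V}y(v)+\Lambda. \tag{1}$$

## 3. A DETERMINISTIC +1 ALGORITHM

In this section we prove Theorem 1.2. The algorithm maintains a point $x\in P(G)$ and always moves it within $\mathrm{Face}(x)$, so the face and the support only shrink. Put $\eta=0.039$.

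### 3.1. Constraints

A vertex $v$ is *safe* if every spanning tree in $\mathrm{Face}(x)$ has degree at most $B_v+1$ at $v$. Safety can be tested in polynomial time, and a safe vertex stays safe. An unsafe vertex has at least $B_v+2$ edges in the support.

At any time, each vertex has one of four types.

- An *ordinary* vertex has the constraint $x(\delta(v))\le B_v+\varepsilon$. Once this is tight, it is kept as an equation for as long as $v$ is ordinary.
- A vertex may belong to a *triple*. The three vertices of a triple have two equations and one inequality in common.
- A *weighted* vertex has a single equation.
- A *dropped* vertex is safe and has no constraint.

All vertices start as ordinary, and no vertex returns to that type.

An unsafe ordinary vertex is *critical* if $x(\delta(v))=B_v+\varepsilon$ and $d_{E^*}(v)=B_v+2$. A critical vertex holds $2-\varepsilon$ tokens, so it has at least two fractional edges. We will use the following observation repeatedly.

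**FACT 3.1.** *A vertex that has been critical is safe as soon as one of the $B_v+2$ support edges it had at that time reaches zero.*

### 3.2. Triples

**Forming a triple.** Let $w$ be a critical vertex with at most three fractional edges. List them as $g_1,g_2,g_3$ in nondecreasing order of $x$, breaking ties by a fixed order. Let $g_1=wu_1$ and $g_2=wu_2$. We have $u_1\ne u_2$, since otherwise no tree contains both edges and $w$ is safe. We call $w$ *eligible* if $u_1$ and $u_2$ are both critical.

Write $a_i=x_{g_i}$. If $w$ has only two fractional edges, let $a_3$ be the constant $1$. Define

$$\varphi=a_1+a_2+\tfrac34a_3,\qquad \psi=a_1+a_2+\tfrac12a_3 .$$

These are functions of the moving point $x$. Let $\varphi_0,\psi_0,\gamma$ be the values of $\varphi,\psi,a_3$ when the triple is formed. At that time $y(w)=2-\varepsilon$, so $a_1+a_2+a_3=1+\varepsilon$. Hence

$$\gamma\ge\tfrac13,\qquad \varphi_0=1+\varepsilon-\tfrac\gamma4,\qquad \psi_0=1+\varepsilon-\tfrac\gamma2 .$$

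To *form the triple* $(u_1,w,u_2)$ at an eligible vertex $w$, we replace the three degree constraints by

$$x(\delta(u_i))+\varphi=B_{u_i}+\varepsilon+\varphi_0\qquad(i=1,2), \tag{2}$$

$$\psi\le\psi_0+\tfrac18 . \tag{3}$$

The current point satisfies (2), and it satisfies (3) strictly. We call (3) the *cap*.

Let $o_i$ be the sum of $1-x_e$ over the edges $e\neq g_i$ at $u_i$ that were in the support when the triple was formed. Put

$$\Sigma=o_1+o_2+2(1-a_1)+2(1-a_2)+(1-a_3).$$

By Fact 3.1, $\Sigma=y(u_1)+y(w)+y(u_2)$ while all three vertices are unsafe.

**LEMMA 3.2.** *Every subsequent point satisfying (2) and (3) has the following properties, for $i=1,2$.*

- (a) $o_i\le2$.
- (b) $o_i+2(1-a_i)\ge2+\eta$.
- (c) $\Sigma=6-3\varepsilon+\psi-\psi_0\ge5$.
- (d) $\Sigma-o_i\ge4+\frac18-3\varepsilon$.
- (e) $\Sigma-o_1-o_2\ge3$.

PROOF. Let $j=3-i$. By (2),

$$o_i+(1-a_i)=B_{u_i}+2-x(\delta(u_i))=2-\varepsilon+\varphi-\varphi_0 .$$

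Substituting for $\varphi$ and $\varphi_0$ gives

$$o_i=2a_i+a_j+\tfrac34a_3+\tfrac\gamma4-2\varepsilon. \tag{4}$$

The cap says that $\psi\le\frac98+\varepsilon-\frac\gamma2$.

(a) By (4), $o_i\le2\psi+\frac\gamma4-2\varepsilon\le\frac94-\frac{3\gamma}4\le2$.

(b) By (4), $o_i+2(1-a_i)=2+a_j+\frac34a_3+\frac\gamma4-2\varepsilon\ge2+\frac1{12}-2\varepsilon>2+\eta$.

(c) Add the identity in (b) for $i=1$ and $i=2$, and add $1-a_3$. This gives $\Sigma=5+\psi+\frac\gamma2-4\varepsilon$, which is at least $5$ and equals $6-3\varepsilon+\psi-\psi_0$.

(d) Subtracting (4) from this expression,

$$\Sigma-o_i=5-a_i-\tfrac14a_3+\tfrac\gamma4-2\varepsilon\ \ge\ 5-\psi+\tfrac\gamma4-2\varepsilon\ \ge\ \tfrac{31}8+\tfrac{3\gamma}4-3\varepsilon\ \ge\ 4+\tfrac18-3\varepsilon .$$

(e) We have $\Sigma-o_1-o_2=5-2\psi\ge\frac{11}4+\gamma-2\varepsilon\ge3$. □

**Dissolving a triple.** A triple is dissolved when one of its vertices becomes safe or its cap becomes tight. We then divide the $2(1-a_i)$ tokens of the edge $g_i$ between its two ends.

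If $u_i$ is safe, put $\theta_i=0$. Otherwise let $\theta_i\in[0,2]$ be the smallest multiple of $1/1000$ with $o_i+\theta_i(1-a_i)\ge2+\eta$. It exists by Lemma 3.2(b). Define the *shares*

$$h_{u_i}=o_i+\theta_i(1-a_i),\qquad h_w=(2-\theta_1)(1-a_1)+(2-\theta_2)(1-a_2)+(1-a_3).$$

Each unsafe vertex $v$ of the triple becomes weighted. Its equation says that the affine function $h_v$ keeps its present value.

**LEMMA 3.3.** *Every vertex that becomes weighted has share at least $2+\eta$.*

PROOF. For $u_1$ and $u_2$ this holds by construction. If $u_i$ is unsafe, then $\theta_i>0$ by Lemma 3.2(a), and the minimality of $\theta_i$ gives $h_{u_i}\le2+\eta+0.001=2.04$. If $u_i$ is safe, then $h_{u_i}=o_i$.

Suppose that $w$ is unsafe. We have $h_w=\Sigma-h_{u_1}-h_{u_2}$, and there are three cases.

1. Neither $u_1$ nor $u_2$ is safe. Then the cap is tight. By Lemma 3.2(c), $h_w\ge6-3\varepsilon+\frac18-4.08=2.039$.
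2. Exactly one of them is safe. By Lemma 3.2(d), $h_w\ge4+\frac18-3\varepsilon-2.04=2.079$.
3. Both are safe. By Lemma 3.2(e), $h_w\ge3$. □

As long as a weighted vertex is unsafe, all edges appearing in its share remain in the support, by Fact 3.1. Its share therefore consists of actual tokens, held by the vertices of its former triple. Different shares use disjoint tokens.

### 3.3. Iterative Algorithm

Figure 1 shows how the constraints are maintained.

```
Update
(1) Dissolve every triple that has a safe vertex or a tight cap.
(2) Drop every safe vertex.
(3) While there is an eligible vertex w, form the triple at w.
```
*Fig. 1. Maintaining the constraints.*

After Update, let $K$ be the set of points of $\mathrm{Face}(x)$ that satisfy all current constraints. Let $W$ be the space of directions of $\mathrm{Face}(x)$ that preserve all current equations. All remaining inequalities are strict at $x$, so we can move a positive distance within $K$ along any vector of $W$. The algorithm is given in Figure 2.

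```
MBDST Algorithm I
(1) Let x be an optimal solution of LP(B + ε). Make all vertices
    ordinary and run Update.
(2) While x is not integral do
    (a) Choose a nonzero Δ in W with c·Δ ≤ 0.
    (b) Move x along Δ as far as possible within K.
    (c) Run Update.
(3) Return the support T of x.
```
*Fig. 2. The deterministic algorithm.*

The analysis has two parts. The first lemma shows that the degrees are correct however the moves are chosen. The second shows that there is always room to move.

**LEMMA 3.4.** *Start from any feasible solution of $\mathrm{LP}(B+\varepsilon)$, with all vertices ordinary. Alternate Update with arbitrary moves within $K$. If an integral point is reached, then it is a spanning tree with degrees at most $B_v+1$.*

PROOF. We claim that after Update, every vertex that is not dropped has a fractional edge. Such a vertex is unsafe. If it is ordinary, it holds at least $2-\varepsilon$ tokens. If it belongs to a triple, the claim follows from Lemma 3.2(b) and (e). If it is weighted, its share is positive by Lemma 3.3.

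So at an integral point all vertices are dropped, and hence safe. An integral point of $P(G)$ is a spanning tree. □

**LEMMA 3.5 (Linear slack).** *In the process of Lemma 3.4, after every Update we have $\dim W\ge|F|/6000$.*

Before proving Lemma 3.5, we use it to finish the analysis.

**Proof of Theorem 1.2.** By Lemma 3.5, Step (2a) is always possible. A move to the boundary of $K$ causes one of the following *events*:

- the dimension of $\mathrm{Face}(x)$ decreases;
- an ordinary constraint becomes tight;
- a cap becomes tight.

Each ordinary constraint becomes tight at most once, and each vertex joins at most one triple. So there are at most $|E|+2n$ events. The cost never increases, and Lemma 3.4 gives the degree bounds.

We check that the numbers remain small. The coefficients of all equations defining $W$ are multiples of $1/1000$ of bounded size. Hence the reduced echelon basis of $W$ has size polynomial in $|E|$, independently of $x$, and we take $\Delta$ from this basis up to sign. The length of a move is determined by one inequality. Each move therefore multiplies a common denominator of the current and earlier points by an integer with polynomially many bits. The algorithm runs in polynomial time.

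Finally, let $T_0$ and $T_1$ be optimal trees for the bounds $B$ and $B+1$. The convex combination of their incidence vectors with weights $1-\varepsilon$ and $\varepsilon$ is feasible for $\mathrm{LP}(B+\varepsilon)$. This gives the last assertion. □

### 3.4. The Counting Argument

**Proof of Lemma 3.5.** We may assume $F\neq\emptyset$. Let $X$ be the set of critical vertices, and let

$$Y=\sum_{v\notin X}y(v)$$

be the number of tokens held by all other vertices.

**CLAIM 3.6.** *There are at most $|X|+Y/(2+\eta)$ equations.*

PROOF. Each critical vertex has one equation. We assign at least $2+\eta$ of the $Y$ tokens to each other equation.

- A tight ordinary vertex that is not critical has at least $B_v+3$ support edges, so it holds at least $3-\varepsilon$ tokens.
- A triple has two equations and holds at least $5$ tokens, by Lemma 3.2(c).
- A weighted vertex uses its share, which is at least $2+\eta$ by Lemma 3.3. This share is held by former members of a triple, none of which is ordinary or in a current triple.

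No token is assigned twice. □

It remains to bound $|X|$. Let $X_3$ be the set of critical vertices with at most three fractional edges, and let $X_4=X\setminus X_3$.

**CLAIM 3.7.** $|X_3|\le2Y/(1-\varepsilon)$.

PROOF. No vertex $w\in X_3$ is eligible, so one of its edges $g_1,g_2$ leads to a vertex outside $X$. Since $a_1\le a_2\le a_3$ and $a_1+a_2+a_3=1+\varepsilon$, this edge has value at most $(1+\varepsilon)/2$. It therefore places at least $(1-\varepsilon)/2$ tokens on its end outside $X$. The edge has only one end in $X$, so different vertices $w$ give different edges. □

**CLAIM 3.8.** $|X_4|\le Y+(2-\varepsilon)|X_3|+3\Lambda$.

PROOF. Since $F\ne\emptyset$, there are at least two clusters. Every cluster $C$ has $x(\delta(C))\ge1$, and all support edges leaving it are fractional. So at least two fractional edges leave $C$.

Call $C$ *exceptional* if its parent in $\mathcal L$ has at least three children. The number of exceptional clusters is at most $\sum_{S:\,r_S\ge3}r_S\le3\Lambda$.

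Let $k_C=|C\cap X_4|$, and let $f_C$ be the number of fractional edges with an end in $C\setminus X_4$. The fractional edges at a vertex $v$ have total value $d_F(v)-y(v)$, which is at least $2$ when $v\in X_4$. Hence

$$x(\delta(C))\ge2k_C+f_C-\sum_{v\in C\setminus X_4}y(v). \tag{5}$$

We show that

$$2k_C+f_C-2\ \ge\ \begin{cases}k_C-1&\text{if $C$ is exceptional,}\\ k_C&\text{otherwise.}\end{cases}\tag{6}$$

If $k_C=0$, then $f_C\ge2$ and (6) holds. It also holds if $k_C\ge2$, or if $k_C=1$ and $f_C\ge1$.

The remaining case is $k_C=1$ and $f_C=0$, where we must show that $C$ is exceptional. Here all fractional edges leaving $C$ meet a single critical vertex $v$. Suppose that the parent $S$ of $C$ has only two children. Then $D(S)$ has at least two edges, all incident to $v$. By Lemma 2.1, every tree in $\mathrm{Face}(x)$ contains exactly one edge of $D(S)$. Every such tree thus misses one of the $B_v+2$ support edges at $v$. So $v$ is safe, a contradiction. This proves (6).

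If there are $p$ clusters, then $x(F)=p-1$, and so $\sum_C(x(\delta(C))-2)=-2$. Summing (5) and (6) over the clusters gives

$$-2\ \ge\ |X_4|-3\Lambda-\sum_{v\notin X_4}y(v).$$

The last sum equals $Y+(2-\varepsilon)|X_3|$. □

Claims 3.7 and 3.8 together give

$$|X|\le Y+(3-\varepsilon)|X_3|+3\Lambda\le7.01\,Y+3\Lambda. \tag{7}$$

By (1), $\dim\mathrm{Face}(x)=(1-\frac\varepsilon2)|X|+\frac Y2+\Lambda$. Subtracting the number of equations and using (7),

$$\dim W\ \ge\ \Big(\frac12-\frac1{2.039}\Big)Y-0.001\,|X|+\Lambda\ \ge\ 0.00255\,Y+0.997\,\Lambda .$$

On the other hand, (7) gives $\dim\mathrm{Face}(x)\le7.51\,Y+4\Lambda$. Hence $\dim W\ge\dim\mathrm{Face}(x)/3000$, which is at least $|F|/6000$ by Lemma 2.1. □

## 4. A RANDOMIZED +1 ALGORITHM

In this section we prove Theorem 1.3. We keep the constraints and the procedure Update, and change only the way we move. Put $M=21|E|$.

### 4.1. Sub-isotropic Directions

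The following lemma is a form of a result of Bansal and Garg [2017], who use a semidefinite program. We obtain exact rational vectors by a scaling argument in the style of Forster [2002].

**LEMMA 4.1.** *Fix a rational $\rho\in(0,1]$. Given a rational basis of a subspace $W\subseteq\mathbb R^F$ with $\dim W\ge\rho|F|>0$, one can compute in polynomial time nonzero rational vectors $v^1,\dots,v^r\in W$ and positive rationals $\pi_1,\dots,\pi_r$ such that, for all $q\in\mathbb R^F$,*

$$\sum_j\pi_j(q\cdot v^j)^2\ \le\ \frac2\rho\sum_j\pi_j\sum_e q_e^2(v^j_e)^2. \tag{8}$$

PROOF. For $J\subseteq F$, let $W_J$ be the space of vectors in $W$ supported on $J$. Its dimension is $\dim W$ minus the rank of the coordinate functionals of $F\setminus J$ on $W$, so it is supermodular in $J$. By submodular minimization, find the largest maximizer $J$ of $\dim W_J-\rho|J|$. The value at $F$ is nonnegative, so $J\ne\emptyset$ and $W_J\neq0$.

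Let $A$ be an integer matrix, with rows indexed by $J$, whose columns form a basis of $W_J$. The rows in any $I\subseteq J$ have rank $\dim W_J-\dim W_{J\setminus I}$, which is at least $\rho|I|$ by the choice of $J$. By the matroid polytope theorem [Edmonds 1971], the vector $(\rho,\dots,\rho)$ is a convex combination of independent sets of rows.

Let $D$ be a diagonal matrix with entries $D_e\ge1$. By the previous sentence, some row basis $I$ has $\prod_{e\in I}D_e\ge\prod_{e\in J}D_e^\rho$. The Cauchy–Binet formula and the integrality of $A$ then give

$$\det(A^{\mathsf T}DA)\ \ge\ \prod_{e\in J}D_e^{\rho}. \tag{9}$$

Define $U=A(A^{\mathsf T}DA)^{-1}A^{\mathsf T}$. Start with all $D_e=1$. While some $e$ has $D_eU_{ee}<\rho/2$, double $D_e$ and recompute $U$. A doubling multiplies the left side of (9) by $1+D_eU_{ee}<\exp(\rho/2)$ and the right side by $2^\rho$. Since $\ln 2-\frac12>\frac16$, there are at most $(6/\rho)\ln\det(A^{\mathsf T}A)$ doublings.

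The matrix $D^{1/2}UD^{1/2}$ is an orthogonal projection. So at the end,

$$U\preceq D^{-1}\preceq\frac2\rho\,\mathrm{diag}(U).$$

Let $v^j$ be the $j$-th column of $U$, extended by zeros, and let $\pi_j=D_j$. These columns lie in $W$ and are nonzero because $U_{jj}>0$. We have $\sum_j\pi_jv^j(v^j)^{\mathsf T}=UDU=U$, which gives (8). □

### 4.2. Iterative Algorithm

By rescaling the $v^j$ and adjusting the $\pi_j$, we may assume that $\|v^j\|_1=1/(2M)$ for every $j$. The algorithm is given in Figure 3.

```
MBDST Algorithm II
(1) Let x be the given solution. Make all vertices ordinary and run Update.
(2) While x is not integral do
    (a) Apply Lemma 4.1 to W with ρ = 1/6000.
    (b) For each j, let λ_j⁺ and λ_j⁻ be the largest numbers in (0,1]
        such that x + λ_j⁺ v^j and x − λ_j⁻ v^j lie in K.
    (c) Choose j with probability proportional to π_j / (λ_j⁺ λ_j⁻).
    (d) With probability λ_j⁻ / (λ_j⁺ + λ_j⁻), let Δ = λ_j⁺ v^j.
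        Otherwise let Δ = −λ_j⁻ v^j.
    (e) Replace x by x + Δ and run Update.
(3) Return the support T of x.
```
*Fig. 3. The randomized algorithm.*

Given $j$, the step has mean zero and covariance $\lambda_j^+\lambda_j^-v^j(v^j)^{\mathsf T}$. Its overall covariance is therefore proportional to $\sum_j\pi_jv^j(v^j)^{\mathsf T}$. Since $2/\rho\le\beta/12$, inequality (8) shows that, conditioned on the past,

$$\mathbb E\,\Delta=0,\qquad\|\Delta\|_1\le\frac1{2M},\qquad\mathbb E(q\cdot\Delta)^2\le\frac\beta{12}\sum_eq_e^2\,\mathbb E\Delta_e^2\quad\text{for all }q. \tag{10}$$

Fix $s$ with $\|s\|_\infty\le\ln M$, and define

$$\Phi(x)=\prod_e\big(1-x_e+x_e\exp(s_e)\big)^{1/\beta}.$$

**LEMMA 4.2.** *If $x$ and $x+\Delta$ lie in $[0,1]^E$ and $\Delta$ satisfies (10), then $\mathbb E\,\Phi(x+\Delta)\le\Phi(x)$.*

PROOF. Put

$$q_e=\frac{\exp(s_e)-1}{1-x_e+x_e\exp(s_e)},\qquad t_e=q_e\Delta_e .$$

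The denominator is at least $\min\{1,\exp(s_e)\}$, so $|q_e|\le M$ and $\sum_e|t_e|\le1/2$. For $|t|\le1/2$ we have $\ln(1+t)\le t-t^2/3$. Hence

$$\frac{\Phi(x+\Delta)}{\Phi(x)}=\prod_e(1+t_e)^{1/\beta}\le\exp(L-Q),\qquad\text{where } L=\frac1\beta\sum_et_e,\quad Q=\frac1{3\beta}\sum_et_e^2 .$$

Here $L\le1$ and $0\le Q\le1/4$. The inequality $\exp(u)\le1+u+u^2$ for $u\le1$ gives

$$\exp(L-Q)\le1+L-Q+2L^2+2Q^2\le1+L+2L^2-Q/2 .$$

By (10), $\mathbb EL=0$ and $\mathbb EL^2\le\mathbb EQ/4$. So the right side has expectation at most one. □

**Proof of Theorem 1.3.** Step (2a) is possible by Lemma 3.5. To bound the number of iterations, let $N$ be the number of events so far, and consider the potential

$$N+4M^2|E|\,\|x\|_2^2 .$$

Condition on the chosen index $j$. The expected change of $\|x\|_2^2$ is $\lambda_j^+\lambda_j^-\|v^j\|_2^2\ge0$. If $\lambda_j^+=\lambda_j^-=1$, this is at least $1/(4M^2|E|)$. Otherwise the shorter of the two moves reaches the boundary of $K$, and it is taken with probability at least $1/2$. In both cases the potential grows by at least $1/2$ in expectation.

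The potential never exceeds $R=|E|+2n+4M^2|E|n$. So from any state, the expected number of remaining iterations is at most $2R$. By Markov's inequality, the probability of more than $4Ri$ iterations is at most $2^{-i}$. The sizes of the vectors $v^j$ do not depend on $x$. As in the proof of Theorem 1.2, the size of $x$ therefore grows by polynomially many bits per iteration. The expected running time is polynomial.

Assertion (1) is Lemma 3.4. The point $x$ is a bounded martingale that stops almost surely, which gives (2). By Lemma 4.2, $\Phi(x)$ is a bounded supermartingale. Its final value is $\exp(\frac1\beta\sum_{e\in T}s_e)$, which gives (3). □

**COROLLARY 4.3.** *The tree of Theorem 1.3 satisfies the following bounds, where $a(T)=\sum_{e\in T}a_e$.*

(a) *If $a\in[0,1]^E$, $\mu\ge\max\{1,a\cdot x\}$ and $\kappa\ge1$, then*

$$\Pr[a(T)\ge\kappa\mu]\le\big(\exp(\kappa-1)/\kappa^{\kappa}\big)^{\mu/\beta}.$$

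(b) *If $a\in[-1,1]^E$, $\sigma^2=\sum_ea_e^2x_e(1-x_e)$ and $t>0$, then*

$$\Pr[a(T)-a\cdot x\ge t]\le\exp\Big(-\frac{t^2}{\beta\,(2\sigma^2+2t/3)}\Big).$$

PROOF. In (a), the event is empty if $\kappa>|E|$. Otherwise take $s=a\ln\kappa$. Then $\Phi(x)\le\exp((\kappa-1)\mu/\beta)$, and Markov's inequality gives the bound.

In (b), the event has probability zero if $\sigma=0$. Otherwise take $s=\lambda a$ with $\lambda=t/(\sigma^2+t/3)<3\le\ln M$. The usual Bernstein estimate for independent variables is

$$\beta\ln\Phi(x)\le\lambda\,a\cdot x+\frac{\lambda^2\sigma^2}{2(1-\lambda/3)},$$

and Markov's inequality again gives the bound. □

## 5. BUDGETS AND THIN TREES

Linear slack leaves room for further equations. We give two applications.

### 5.1. Several Budgets

**THEOREM 5.1.** *Fix an integer $k\ge1$ and a rational $\tau>0$. Suppose that we are also given rational lengths $\ell^1,\dots,\ell^k\ge0$ on the edges and budgets $L_1,\dots,L_k>0$. Assume that some spanning tree meets all degree bounds and all budgets, and let $\mathrm{OPT}$ be the least cost of such a tree. Then one can find in deterministic polynomial time a spanning tree $T$ with*

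$$c(T)\le\mathrm{OPT},\qquad d_T(v)\le B_v+1\ \ \forall v,\qquad \ell^j(T)\le(1+\tau)L_j\ \ \forall j .$$

PROOF. We first guess the long edges, as in Grandoni et al. [2014]. Call $e$ *long* if $\ell^j_e>\tau L_j/(6000k)$ for some $j$. An optimal tree has at most $6000k^2/\tau$ long edges, so we can try all possibilities for this set.

For each guess, solve $\mathrm{LP}(B)$ with the additional constraints $\ell^j\cdot x\le L_j$. Fix the guessed edges to $1$ and the other long edges to $0$. For the correct guess, the value is at most OPT.

If the program is feasible, run Algorithm I from its solution. While $|F|>6000k$, Lemma 3.5 gives $\dim W>k$. So in Step (2a) we can also require $\ell^j\cdot\Delta=0$ for all $j$. After that, at most $6000k$ coordinates can still change, and none of them is long. Each length therefore increases by at most $\tau L_j$. Return the cheapest tree found. □

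### 5.2. Thin Trees

**THEOREM 5.2.** *Given a rational feasible solution $x$ of $\mathrm{LP}(B+\varepsilon)$, one can sample in expected polynomial time a spanning tree $T$ that always satisfies $c(T)\le c\cdot x$ and $d_T(v)\le B_v+1$ for all $v$. With probability at least $1-1/n$, it also satisfies*

$$|T\cap\delta(S)|\le O\Big(\frac{\log n}{\log\log n}\Big)\,x(\delta(S))\qquad\text{for all }S\subseteq V.$$

PROOF. While $|F|\ge12000$, run Algorithm II in the subspace $\{\Delta\in W:c\cdot\Delta=0\}$. Its dimension is at least $|F|/6000-1\ge|F|/12000$. We use $\rho=1/12000$, for which (10) still holds. Let $x'$ be the point reached. Finish with the iterations of Algorithm I, keeping the current constraints. The cost never increases, and Lemma 3.4 gives the degree bounds.

Let $T'=\{e:x'_e=1\}$, so that $|T\setminus T'|<12000$. For $s\ge0$ we have $\Phi(x')\ge\exp(\frac1\beta\sum_{e\in T'}s_e)$. Hence Corollary 4.3(a) holds for $T'$.

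We conclude as in Asadpour et al. [2017]. Every nontrivial cut has weight $\mu=x(\delta(S))\ge1$. For any constant $C$, a suitable $\kappa=O(\log n/\log\log n)$ gives

$$\Pr\big[\,|T'\cap\delta(S)|\ge\kappa\mu\,\big]\le n^{-C\mu}.$$

For each integer $i\geq1$, there are at most $n^{O(i)}$ cuts of weight at most $i$ [Karger and Stein 1996]. A union bound with $C$ large enough handles all cuts. The edges of $T\setminus T'$ add at most $12000\mu$ to a cut of weight $\mu$. □

## 6. CONCLUDING REMARKS AND OPEN QUESTIONS

We have shown that violation one is compatible with a constant fraction of free dimensions at every step of the rounding, even from the bounds $B_v+\varepsilon$. The main open question is the best value of $\varepsilon$ in Theorem 1.2. It lies between $1/500$ and $2/3$, as the following example shows.

Take triangles $p_1p_2p_3$ and $q_1q_2q_3$, joined by the three edges $p_iq_i$. Let $1/3<t\le1/2$. Put $x=1$ on the joining edges, $x=t$ on the first triangle, and $x=2/3-t$ on the second. Contracting the joining edges leaves a triangle of parallel pairs, each of total value $2/3$, so $x\in P(G)$. With $B_{p_i}=1$ and $B_{q_i}=2$, this point is feasible for $\mathrm{LP}(B+2t)$.

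Give cost $-10$ to the joining edges, $-1$ to the first triangle, and $0$ to the second. Then $c\cdot x=-30-3t<-31$. A tree that omits a joining edge costs at least $-22$. A tree that contains all three, and has degree at most $2$ at each $p_i$, uses at most one edge of the first triangle and costs at least $-31$. So Theorem 1.2 is false for every $\varepsilon>2/3$.

Two further questions remain. Our token count uses only upper bounds, and we do not know whether Theorem 1.3 holds with lower bounds as well. Claim 3.8 uses the sparsity of trees, so our proof does not extend to the bases of an arbitrary matroid on the edges of a graph, for which Király et al. [2012] obtain violation one without concentration.
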